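# On the undecidability of oscillation from a given initial state in distributed resource allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient dynamics for demands and prices in a network of consumers and suppliers of one commodity. Holding and Lestas showed that every solution approaches a solution of an explicit linear ODE, which is either an optimal equilibrium or a sustained oscillation. We show that no algorithm can tell which of the two occurs from a given initial state. We construct one fixed, finely tuned network with rational parameters, whose utilities are strictly concave and quadratic on the demands that occur. Near a boundary equilibrium of this network, deciding which rational initial states lead to oscillation is equivalent to the halting problem. Only one link ever reaches zero demand along these solutions. The result concerns exact convergence, and the amplitudes of the oscillations have no computable lower bound.

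## 1 Introduction

The gradient method of Arrow, Hurwicz and Uzawa [2] is a standard way of allocating resources in a network using only local information. It converges under strict concavity in the primal variables [2,7,9], a property that is lost as soon as a consumer can buy from two suppliers. For such markets Holding and Lestas [12] proved that distances between solutions never increase, and that every solution approaches a constant or sinusoidal solution of a linear ODE. They later extended the linear description of the limits to concave-convex functions on convex domains [13].

These results describe the set of possible limits. They do not say which limit a given initial state selects, or even whether that limit is an optimum. One might hope for an explicit answer when the utilities are quadratic, since the only non-linearity is then the switching that keeps the variables non-negative.

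Our main result rules this out. In one fixed market satisfying the assumptions of [12, Theorem 17], the decaying transient can carry out an arbitrary computation. If the computation runs forever, the market converges to an optimum. If it halts, the market oscillates forever.

Undecidability is known for piecewise affine maps [18], piecewise constant vector fields [3] and saturated linear systems [5]. Recent results treat polynomial vector fields [16,20] and flows of rectified linear units [4]. For online gradient descent, PSPACE-hardness was proved in [6]. The closest work is that of Gamarnik and Katz [10], who show that convergence from a given state is undecidable for paths reflected in an orthant. We borrow their idea of letting the reflection perform the logic of a counter machine. Their reflection is oblique, however, and its matrix is designed to encode the machine. Here the reflection is normal, the flow is non-expansive, and the linear part is determined by incidence matrices and positive diagonal parameters. To our knowledge no undecidability result has been published for the gradient method on a concave program.

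The proof has two main ingredients. The first is an exact synthesis of weakly coupled modes with prescribed poles and residues by consumers and suppliers. The second is a mechanism by which repeated contacts with the boundary suppress an undamped mode for exactly as long as the computation lasts. We also use four known ideas: reducing grazing contacts to a map [19], sharing one non-linear element in time [1], uncontrollable modes of passive circuits [14], and counting with timers of different rates [11].

The paper is organized as follows.

- Section 2 contains notation and two classical results.
- Section 3 describes the market and recalls its asymptotic behaviour.
- Section 4 states and discusses the main results, and section 5 concludes.
- Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Notation

We write $a_+=\max(a,0)$, $\mathbf 1$ for the vector of ones and $e_i$ for a coordinate vector. The Gaussian rationals are denoted by $\mathbb Q(\mathrm i)$. For complex vectors $|\cdot|$ is the $\ell^1$ norm. The Laplace transform of $f$ is $\hat f$. An analytic function of time is called *rational* if its Taylor coefficients at $0$ are rational.

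### 2.2 Register machines

A set is $\Sigma_1$-*complete* if it is recursively enumerable and every recursively enumerable set is many-one reducible to it. Such a set is undecidable. Storing the counters of a universal two-counter machine as exponents of 2 and 3 gives the following.

**Theorem 1 (Minsky [17, Ch. 14])** *There is a machine $\mathcal M$ with finitely many states and one register, holding a positive integer, with these properties. Depending on its state and on the register modulo 6, it either halts, or changes state and multiplies the register by one of $1,2,3,\frac12,\frac13$, the result being an integer. The set of initial register values $n$ on which $\mathcal M$ halts is $\Sigma_1$-complete.*

### 2.3 Reflection at the boundary

**Lemma 2 (Skorokhod, see [15, Lemma 3.6.14])** *Let $X,N$ be continuous on $[a,b]$, with $N$ non-decreasing, $N(a)=0$ and $X+N\ge0$. If $N$ increases only where $X+N=0$, then $N(b)=(\max_{[a,b]}(-X))_+$.*

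## 3 Economic network

We use the model of [12]. Consumers and suppliers are joined by links to form a connected bipartite graph. Its consumer-link and supplier-link incidence matrices are $H$ and $A$. Link $l$ carries a demand $z_l$, and supplier $j$ has a supply $Y_j>0$ and a price $p_j$. The aim is to maximize $\sum_iU_i((Hz)_i)$ subject to $z\ge0$ and $Az\le Y$.

With positive gains $K=\operatorname{diag}(k_j)$ and $K'=\operatorname{diag}(k'_l)$, the gradient method for $x=(z,p)\ge0$ is

$$\dot z=\big[K'(H^TU'(Hz)-A^Tp)\big]^+_z,\qquad \dot p=\big[K(Az-Y)\big]^+_p. \tag{1}$$

The bracket replaces a negative component by zero when the corresponding coordinate is zero. That coordinate is then *inactive*. A solution is *proper* on an interval if no coordinate is inactive there. Solutions are understood in the sense of Carathéodory [7]. The equilibria of (1) are the saddle points of the Lagrangian, and we denote their set by $S$. We assume that

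$$\begin{gathered}\text{each }U_i\text{ is }C^2,\text{ strictly increasing and strictly concave,}\\ \text{and there is a strictly positive saddle point }(z^\circ,p^\circ).\end{gathered}\tag{2}$$

Distances between states are measured in the norm $\|x\|^2=z^TK'^{-1}z+p^TK^{-1}p$. Let $\mathcal X$ be the set of non-negative solutions of

$$\dot z=-K'A^T(p-p^\circ),\qquad \dot p=KA(z-z^\circ),\qquad Hz=Hz^\circ. \tag{3}$$

**Theorem 3 (Holding and Lestas [12, Theorem 17 and Proposition 41])** *Let (2) hold. The distance between two solutions of (1) is non-increasing. The elements of $\mathcal X$ solve (1) and keep a constant distance from each saddle point. For every solution $x$ of (1) there is $x'\in\mathcal X$ with $\|x(t)-x'(t)\|\to0$.*

**Definition 4** *The* amplitude *of an initial state is $\lim_{t\to\infty}\operatorname{dist}(x(t),S)$. The state is* oscillatory *if its amplitude is positive.*

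By Theorem 3, a state that is not oscillatory gives a solution converging to a saddle point.

## 4 Undecidability of the asymptotic behaviour

We now state the main result.

**Theorem 5** *There are a network with rational gains and supplies satisfying (2), a link $\ell$, a rational saddle point $\bar x$ with $\bar z_\ell=0$, and a rational $r_0>0$, with the following properties. On the invariant set $\mathcal B=\{x\ge0:\|x-\bar x\|<r_0\}$ the utilities are quadratic with rational coefficients, and all coordinates except $z_\ell$ are positive. From a positive integer $n$ and a rational $r\in(0,r_0]$ one can compute a rational state in $\mathcal B$, within distance $r$ of $\bar x$, whose solution behaves as follows.*

- *(i) If $\mathcal M$ does not halt on $n$, the solution converges to a saddle point, and $z_\ell$ is inactive at arbitrarily large times.*
- *(ii) If $\mathcal M$ halts on $n$, the solution is proper from some time on, and it converges to a non-constant periodic solution.*

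**Corollary 6** *For this network and rational initial states in $\mathcal B$:*

- *(i) The set of oscillatory states is $\Sigma_1$-complete, and hence undecidable.*
- *(ii) It is undecidable whether the solution is eventually proper.*
- *(iii) No computable function from these states to the positive rationals is a lower bound for all the non-zero amplitudes.*

**Remark 7** The result marks the limit of the characterization in [12]. Under (2), *all* solutions converge if and only if $\ker H$ contains no eigenvector of $K'A^TKA$ with non-zero eigenvalue, which is a question of linear algebra. For *one* solution the question is undecidable, although in our network all oscillations in $\mathcal X$ have a single frequency.

**Remark 8** The number of switching coordinates cannot be reduced. Without switching, (1) with quadratic utilities is linear, and the convergent initial states form a computable affine subspace. This is the situation near a strictly positive saddle point, so $\bar x$ has to lie on the boundary.

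**Remark 9** The network is large and its parameters satisfy exact algebraic relations. We make no claim about typical networks, or about the cost of approximating the amplitude to a given accuracy.

## 5 Conclusions

For single-commodity markets, the linear description of the limiting solutions cannot be supplemented by an effective description of the initial states that reach an optimum. This holds for a fixed network, locally quadratic utilities and one switching link. It remains open whether the same is true when all gains equal one, and how small such a network can be.

## Appendix A

Theorem 5 is proved in section A.1 and Corollary 6 in section A.2.

### A.1 Proof of Theorem 5

The proof has six steps.

- In step 1 we reduce (1), for a family of networks, to a scalar equation for $z_\ell$.
- In step 2 we add prescribed modes to that equation.
- In step 3 we write $\mathcal M$ as a program of maxima and minima that tolerates errors.
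- In step 4 we choose an initial state for which $z_\ell$ can vanish only near prescribed times.
- In step 5 we show that the contacts at these times execute the program and suppress the undamped mode.
- In step 6 we determine the limit.

**Step 1.** Our networks have two *central* suppliers, numbered 1 and 2, with gains $10\kappa/9$ and $10\kappa$, and finitely many *branches* $b=0,1,\dots$. A branch is a path of alternating consumers and suppliers that begins with a consumer. This first consumer is joined to suppliers 1 and 2 by links of gains $9k'_b/10$ and $k'_b/10$. Each consumer has a parameter $\beta_i>0$, and all parameters are rational.

Branches 0 and 1 are single consumers, with $k'_0=100$, $k'_1=200$ and $\beta_b=301/k'_b$. The link $\ell$ joins the consumer of branch 0 to supplier 1.

Put $\bar z_\ell=0$, $\bar z_l=1$ for $l\ne\ell$, $Y=A\bar z$, and $\bar p_j=p_*:=1+\max_i\beta_i$. Let

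$$U_i'(y)=p_*-\beta_i\big(y-(H\bar z)_i\big)\quad\text{for }0\le y\le(H\bar z)_i+1,$$

with $U_i(0)=0$, and extend $U_i$ as required by (2). Then $\bar x=(\bar z,\bar p)$ is a saddle point. Shifting a demand of $\frac12$ around the four-cycle through branches 0 and 1 gives a strictly positive one.

Choose $r_0$ so small that on $\mathcal B$ only $z_\ell$ can vanish and the utilities are quadratic. The set $\mathcal B$ is invariant by Theorem 3. On it, $\tilde x=x-\bar x$ satisfies $\dot{\tilde x}=\mathbf A\tilde x+\nu e_\ell$, where $\mathbf A$ is a rational matrix and the reaction $\nu$ is positive exactly when $z_\ell$ is inactive. Hence

$$z_\ell(t)=f(t)+\int_0^tg(t-\tau)\nu(\tau)\,d\tau,\qquad z_\ell,\nu\ge0,\quad z_\ell\nu=0, \tag{A.1}$$

where $g(t)=e_\ell^Te^{\mathbf At}e_\ell$ and $f(t)=e_\ell^Te^{\mathbf At}\tilde x(0)$.

We call the functions $f$ obtained from arbitrary real vectors $\tilde x(0)$ *free responses*. They form a linear space that contains $g$ and is closed under differentiation. So if a free response has a term $t^je^{\lambda t}$, the real and imaginary parts of $t^ie^{\lambda t}$, $i\le j$, are free responses.

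A rational free response comes from a rational $\tilde x(0)$, found by solving a rational linear system. Since (A.1) is positively homogeneous, we may scale $\tilde x(0)$ into any ball. It therefore suffices to construct a suitable free response with $f(0)>0$, a positive multiple of which is rational.

To compute $g$, regard links as inductors $1/k'_l$, consumers as grounded resistors $\beta_i$, and suppliers as grounded capacitors $1/k_j$. Let $\tilde z_{b1},\tilde z_{b2}$ be the deviations on the links joining branch $b$ to suppliers 1 and 2. Set

$$z_b^+=\tilde z_{b1}+\tilde z_{b2},\quad p^+=\frac{9\tilde p_1+\tilde p_2}{10},\quad z_b^-=\frac{\tilde z_{b1}-9\tilde z_{b2}}{10},\quad p^-=\frac{9(\tilde p_1-\tilde p_2)}{100}.$$

If $u_b$ denotes $U'-p_*$ for the first consumer of branch $b$, then

$$\dot z_b^+=k'_b(u_b-p^+)+\nu\,1_{b=0},\qquad \dot z_b^-=-k'_bp^-+\frac{\nu}{10}1_{b=0},\qquad \dot p^\pm=\kappa\sum_bz_b^\pm .$$

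Let $G_b(s)$ be the admittance of branch $b$ seen through an inductor $1/k'_b$, so that $k'_b=\lim_{s\to\infty}sG_b(s)$. Define

$$W(s)=\frac s\kappa+\frac{300}{s+301}+\sum_{b\ge2}G_b(s),\qquad \omega^2=\kappa\sum_bk'_b .$$

Since $z_\ell=\frac9{10}z_0^++z_0^-$, we obtain

$$\hat g(s)=\frac9{10}\left[\frac1{s+301}-\frac{100}{(s+301)^2W(s)}\right]+\frac1{10}\left[\frac1s-\frac{100\kappa}{s(s^2+\omega^2)}\right]. \tag{A.2}$$

**Lemma 10** *In these networks every element of $\mathcal X$ is periodic. It is a saddle point if and only if $z_\ell$ is constant.*

**PROOF.** By (3), $HK'A^T\tilde p=0$. At the consumer of branch 0 this gives $p^+=0$. Moving outwards along each branch, it then gives $\tilde p_j=0$ for every non-central supplier. Thus $\tilde p$ is a fixed vector times $p^-$, and $\ddot p^-=-\omega^2p^-$. Both claims follow from $\dot z=-K'A^T\tilde p$, since $\dot z_\ell$ is a non-zero multiple of $p^-$. □

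For the network with $\kappa=1$ and only branches 0 and 1, we have $W=W_0:=(s+1)(s+300)/(s+301)$. Its kernel is

$$g_0(t)=\sum_{j=1}^6c_je^{\sigma_jt}=\frac1{15}+\frac{\cos\sqrt{300}\,t}{30}-\frac{3e^{-t}}{2990}+\frac{90e^{-300t}}{299}+\frac{3e^{-301t}}5, \tag{A.3}$$

where $\sigma=(0,\mathrm i\sqrt{300},-\mathrm i\sqrt{300},-1,-300,-301)$ and $\mathbf 1^Tc=1$. The next lemma will show that frequent contacts damp these six modes faster than $e^{-t}$.

**Lemma 11** *There are a rational $\Lambda\in(1,2)$, an integer $\Omega\ge1000$, and constants $C_0$ and $\vartheta\in(0,1)$ with the following property. Put $\Delta=\pi/\Omega$, $D=\operatorname{diag}(\sigma_j+\Lambda)$, $E=e^{D\Delta}$, $\Phi=E(I-c\mathbf 1^T)$ and*

$$\Psi_\delta=\begin{bmatrix}\Phi&-Ec\\ \delta\mathbf 1^T&\delta-1\end{bmatrix}.$$

*Then for all sufficiently small $\delta>0$, all $m\ge0$ and all $(\zeta,u)\in\mathbb C^6\times\mathbb C$,*

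$$|\Psi_\delta^m(\zeta,\delta u)|\le C_0\big(\vartheta^m+\delta(1-\delta)^m\big)(|\zeta|+|u|).$$

**PROOF.** The zeros of $\hat g_0$ are the roots of

$$\chi(s)=9s(s^2+300)(s^2+301s+200)+(s^2+200)(s+1)(s+300)(s+301).$$

Expanding gives $\chi(s-1)=\chi_0(-s^2)+s\chi_1(-s^2)$, where

$$\chi_0(y)=3261y^2-756363y+270900,\qquad \chi_1(y)=10y^2-82457y+16947009 .$$

The roots of $\chi_0$ lie in $(0,1)$ and $(220,240)$. Those of $\chi_1$ lie in $(200,220)$ and $(240,\infty)$. They interlace, so by the Hermite–Biehler criterion all roots of $\chi$ have real part less than $-1$. Choose $\Lambda$ so that they have real part less than $-\Lambda$.

The non-zero eigenvalues of $\Phi$ are those of $(I-c\mathbf 1^T)E$ on $\ker\mathbf 1^T$. On that subspace this map equals $I+\Delta(I-c\mathbf 1^T)D+O(\Delta^2)$. The $\sigma_j$ are distinct and the $c_j$ are non-zero. Hence an eigenvalue $\mu$ of $(I-c\mathbf 1^T)D$ on $\ker\mathbf 1^T$ satisfies $\mathbf 1^T(\mu-D)^{-1}c=\hat g_0(\mu-\Lambda)=0$, and so $\operatorname{Re}\mu<0$. Thus $\Phi$ has spectral radius less than one for small $\Delta$.

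As $\Delta\to0$, the number $a=\mathbf 1^T(I+\Phi)^{-1}Ec$ tends to 1. Fix $\Omega$ so large that also $\operatorname{Re}a>\frac12$.

The matrix $\Psi_0$ has the simple eigenvalue $-1$, with left eigenvector $(0,1)$ and right eigenvector $((I+\Phi)^{-1}Ec,1)$. The corresponding eigenvalue of $\Psi_\delta$ is $-1+(1+a)\delta+O(\delta^2)$, whose modulus is at most $1-\delta$. Its spectral projection maps $(\zeta,\delta u)$ to a vector of size $O(\delta)(|\zeta|+|u|)$. The rest of the spectrum stays in a fixed disc of radius less than one. □

We fix $\Lambda$ and $\Omega$, and put $\rho=\Lambda-1$ and $T=2\Delta$.

**Step 2.** Call $\lambda\in\mathbb Q(\mathrm i)$ *admissible* if $-2<\operatorname{Re}\lambda<0$ and $\operatorname{Im}\lambda\ge1000$. We first realize a pole with an arbitrary residue, which may be zero.

**Lemma 12** *Each admissible $\lambda$ has a neighbourhood and a constant $C$ with the following property. Let $\mu\in\mathbb Q(\mathrm i)$ lie in the neighbourhood, and let $r\in\mathbb Q(\mathrm i)$ and $\tau>0$. Then there are three branches whose admittances each have a simple pole at $\mu$ and add up to*

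$$\frac r{s-\mu}+\frac{\bar r}{s-\bar\mu}+e(s),\qquad |e(s)|\le\frac{C(|r|+\tau)}{1+|s|}\ \text{ for }\operatorname{Re}s\ge-400 .$$

**PROOF.** A *cell* consists, in this order, of a link of inductance 1, a consumer of conductance $a$, a link of inductance $L$ and a supplier of capacitance $F$. Put

$$m(s)=a+Fs+aLFs^2,\qquad d(s)=sm(s)+1+LFs^2 .$$

The unloaded cell has input admittance $m/d$ and voltage gain $1/d$. Its output impedance is $o/d$, where $o$ is a quadratic polynomial. Every Hurwitz cubic $1+a_1s+a_2s^2+a_3s^3$ occurs as $d$: take $a=a_1$, $F=a_2-a_3/a_1>0$ and $LF=a_3/a_1$.

Take a first cell with $d_1=(1+s/\alpha)^3$, where $\alpha\ge500$ is rational. Follow it by a cell whose denominator $d_2$ has the roots $\lambda,\bar\lambda,-500$, and multiply the admittances of all elements of this second cell by a small rational $\epsilon$. The resulting branch has admittance

$$\frac{m_1}{d_1}+\frac{\epsilon m_2}{d_1(d_1d_2+\epsilon o_1m_2)} .$$

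We adjust $L$ and $F$ in the second cell so that $d_2/m_2=-\epsilon o_1/d_1$ at $s=\mu$. Now $d_2/m_2=s+(a+1/X)^{-1}$, where $X=Ls+1/(Fs)$, so this condition determines $X(\mu)\in\mathbb Q(\mathrm i)$. Since $\mu$ and $1/\mu$ are linearly independent over $\mathbb R$, it determines rational $L$ and $1/F$. These are continuous in $(\epsilon,\mu)$, and therefore positive near $(0,\lambda)$.

As $(\epsilon,\mu)\to(0,\lambda)$, the poles other than $\mu,\bar\mu$ tend to $-\alpha$ or $-500$. The residue at $\mu$, divided by $\epsilon$, tends to

$$\frac{m_2(\lambda)}{d_2'(\lambda)(1+\lambda/\alpha)^6}.$$

This is non-zero, because $d_2(\lambda)=0$ and $1+LF\lambda^2\ne0$.

As $\alpha$ runs over $[500,\infty)$, the argument of $1+\lambda/\alpha$ covers an interval longer than $\pi/3$. We can therefore fix three values of $\alpha$ and a small $\epsilon$ so that $0$ is interior to the triangle of the three residues, uniformly for $\mu$ near $\lambda$. Then $r$ is a combination of these residues with positive rational weights of size $O(|r|+\tau)$. Scale the three branches by those weights. □

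Let $h$ be a real trigonometric polynomial with coefficients in $\mathbb Q(\mathrm i)$, whose frequencies are non-zero integer multiples of $\Omega$. Write $e^{-\Lambda t}h(t)=2\operatorname{Re}\sum_{\lambda\in\mathcal L}h_\lambda e^{\lambda t}$, with $h_\lambda\ne0$ and $\operatorname{Im}\lambda>0$.

**Proposition 13** *For each $\varepsilon>0$ there is a rational $\delta\in(0,\varepsilon)$ with the following property. For every finite set $\mathcal S$ of admissible points at distance at least $\rho$ from $\mathcal L$, there is a network with*

$$g(t)=\sum_{j=1}^6c_j'e^{\sigma_j't}+\delta e^{-\Lambda t}h(t)+g_{\rm f}(t) \tag{A.4}$$

*such that:*

- *(a) $|c'-c|,|\sigma'-\sigma|\le\varepsilon$. Moreover $\sigma_1'=0$, $\sigma'_4=-1$, the exponents $\sigma_2',\sigma_3'$ are imaginary, and $\sigma_5',\sigma_6'$ are real.*
- *(b) The exponents of $g_{\rm f}$ have real part less than $-400$, and $|g_{\rm f}(t)|\le\varepsilon e^{-400t}$.*
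- *(c) The free responses include $e^{-t}$, and the real and imaginary parts of $e^{\lambda t}$ for $\lambda\in\mathcal S\cup\mathcal L$ and of $te^{\lambda t}$ for $\lambda\in\mathcal L$.*

**PROOF.** By (A.2), the exact pole at $-1$ and the term $\delta e^{-\Lambda t}h$ are obtained if

$$W(-1)=0,\qquad W(\lambda)=0,\qquad W'(\lambda)=\frac{a_\lambda}\delta\quad(\lambda\in\mathcal L), \tag{A.5}$$

where $a_\lambda=-90/(h_\lambda(\lambda+301)^2)$. These are $m=1+4|\mathcal L|$ real conditions.

First add $m$ single-consumer *tuning* branches, with admittances $\tau_j/(s+400+j)$, $1\le j\le m$. Set every $\tau_j$ equal to a small rational $\tau$. Choose $\kappa=1+O(\tau)$ so that the resulting function $W_1$ vanishes at $-1$.

The linear map from $(\tau_j)$ to its contribution to the left sides of (A.5) is rational and invertible. Indeed, the numerator of $\sum_j\tau_j/(s+400+j)$ has degree less than $m$, so it cannot have $m$ zeros unless it vanishes.

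Next, for each $\lambda\in\mathcal L$ apply Lemma 12 with

$$\lambda-\mu=\frac{W_1(\lambda)}{a_\lambda/\delta-W_1'(\lambda)},\qquad r=-(\lambda-\mu)W_1(\lambda),$$

and with remainder $e(s)=O(\delta)/(1+|s|)$. Both displayed quantities are non-zero and $O(\delta)$. The function $W_1+r/(s-\mu)$ satisfies the two conditions at $\lambda$ exactly.

For each $\lambda\in\mathcal S\cup\mathcal L$, also apply Lemma 12 with $\mu=\lambda$ and $r=0$. Take these *silent* branches so small that their total admittance is at most $\delta/(1+|s|)$ for $\operatorname{Re}s\ge-400$.

Now (A.5) holds up to errors in $\mathbb Q(\mathrm i)$ of size $O(\delta)$, uniformly in $\mathcal S$. For $\delta$ small compared with $\tau$, a rational change of the $\tau_j$ removes these errors and keeps the $\tau_j$ positive.

Let $\tau\to0$, with $\delta$ sufficiently small in terms of $\tau$. Then $\kappa\to1$ and $\omega^2\to300$. In $\operatorname{Re}s\ge-400$, outside fixed small discs around $\mathcal L\cup\bar{\mathcal L}$, we have $|W-W_0|=o(1)(1+|s|)$. Each of these discs contains exactly one pole of $W$, and hence exactly one zero by Rouché's theorem. That zero is its centre. The only other zeros in the half-plane are $-1$ and one near $-300$. This proves (A.4) and (a).

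On the line $\operatorname{Re}s=-400$ we have $|\hat g-\hat g_0|=o(1)|s|^{-2}$. As $\hat g_0$ has no poles to the left of this line,

$$g_{\rm f}(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=-400}(\hat g-\hat g_0)(s)e^{st}\,ds,$$

which gives (b).

For (c), note that $e^{-t}$ occurs in $g$. Take one of the silent branches $b$ belonging to $\lambda$, and start from $z_b^+=1$ with all other variables zero. Then $\hat p^+=G_b/(k'_bW)$, and

$$\hat f(s)=-\frac{90\,G_b(s)}{k'_b(s+301)W(s)} .$$

The value $W(\lambda)$ is finite, since the poles $\mu$ lie outside $\mathcal L$ and at distance less than $\rho$ from it. So $\hat f$ has a pole at $\lambda$, and this pole is double if $\lambda\in\mathcal L$. □

**Step 3.** A *program* acts on a real vector $y$. It is a list of $J$ instructions, executed in order in each cycle $k=1,2,\dots$. An instruction is $y_i\leftarrow\max(y_i,L)$ or $y_i\leftarrow\min(y_i,L)$, where $L$ is a rational affine function of $k$ and the other coordinates.

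In an *$\eta$-execution*, each evaluation of $L$ has an arbitrary error of modulus at most $\eta$. Instruction $a$ then takes the form

$$y\leftarrow y+(\gamma_a(y,k)+e)_+v_a,\qquad |e|\le\eta,$$

where $v_a=\pm e_i$, and $\gamma_a=\pm(L-y_i)$ is called its *gap*.

**Lemma 14** *There are constants $\eta\in(0,1)$ and $B\ge1$, rational vectors $y^0,y^1$, and a program whose last instruction contains a free rational parameter $P\ge4$, such that every $\eta$-execution from $y^0+ny^1$ satisfies the following.*

- *(a) At every stage, $\gamma_a\le B$ for all $a<J$, and $\gamma_J\le BP$.*
- *(b) If $\mathcal M$ does not halt on $n$, then $\gamma_J\le-P/2$ whenever instruction $J$ is reached. If it halts, this holds until a cycle in which instruction $J$ is reached with $\gamma_J\ge P/2$.*

*Nothing but the last instruction depends on $P$.*

**PROOF.** A *timer* of rate $\alpha\in\{1,2,3,\frac12,\frac13\}$ has a content $X\ge0$. In each cycle it is either filled, $X\leftarrow X+\alpha$, or drained, $X\leftarrow(X-1)_+$. Filling an empty target timer while a source timer is drained to zero multiplies the content of the source by the rate of the target. We call this a *transfer*.

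Take three groups of five timers, one of each rate, and use the groups as targets in rotation. Start with $n$ in a timer of rate 1. Odd transfers use rate 1 and count their cycles modulo 6. Even transfers use the factor prescribed by $\mathcal M$. A finite automaton that sees when the source is empty can thus simulate $\mathcal M$.

All timers except the target are drained, and their contents are integers. Between being emptied and being refilled, a timer spends at least one cycle being drained with content zero.

Represent a timer at the end of cycle $k$ by $r=k+X$ and $s=k-X/\alpha$. With $u=1$ for filling and $u=0$ for draining, use the instructions

$$\begin{aligned}r&\leftarrow\max\big(r,\;k+\alpha(k-s)-6(1-u)\big),\\ r&\leftarrow\max(r,\;k),\\ s&\leftarrow\max\big(s,\;k-(r-k)/\alpha-6u\big).\end{aligned}$$

Suppose that the bits of the automaton have errors at most $3\eta$, and let $e_r,e_s$ be the absolute errors in $r,s$.

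- In a filling cycle the exact gaps are $1+\alpha$, at most $-\frac13$, and $-6$. For small errors only the first instruction acts. So $e_s$ is unchanged and the new $e_r$ is at most $3e_s+19\eta$.
- In a draining cycle the first exact gap is at most $-2$ and the third lies in $[1,4]$. The new $e_r$ is at most $\max(e_r,\eta)$, and at most $\eta$ if the content was zero. The new $e_s$ is at most three times the new $e_r$, plus $19\eta$.

Each filling therefore starts with $e_s\le22\eta$, and all timer errors stay below $300\eta$.

The three instructions $y_i\leftarrow\min(y_i,0)$, $y_i\leftarrow\max(y_i,0)$, $y_i\leftarrow\max(y_i,L)$ assign the value $L_+$ to $y_i$ with error at most $\eta$. If the bit $u'$ says that a timer is the source, then $(u'+k-r)_+$ is the bit saying that it is the source and is empty. The gates $(1-a)_+$ and $(a+b-1)_+$ then compute each new bit of the automaton, as a number $w$ with error $O(\eta)\le\frac14$. We store

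$$\big((3w-1)_+-(3w-2)_+\big)_+ .$$

Its error is at most $3\eta$, which closes the induction.

The last instruction is $y_*\leftarrow\max(y_*,P(2b-1))$. Here $b$ is the halting bit, and $y_*$ starts at zero and occurs nowhere else. This gives (b).

Every other gap is bounded above, independently of $n$, when its instruction is reached. So the variables other than $y_*$ move by bounded amounts in each cycle. The gaps are affine, and (a) follows. □

**Step 4.** The remaining parameters are chosen in the order

$$N^*,\quad P,\quad (h,Q,K_0),\quad M,\quad \varepsilon_1,\quad \varepsilon,\quad \delta,\quad R,\quad F_0,\quad \text{the network},\quad \Gamma_0 . \tag{A.6}$$

None depends on $n$. We introduce them here, and complete the conditions on them in steps 5 and 6.

*The kernel.* Choose $\theta$ with $e^{\mathrm i\Omega\theta}=(3+4\mathrm i)/5$, which is not a root of unity. Put $\theta_a=3^a\theta$ for $0\le a\le J+2$. The differences $\theta_b-\theta_a$ with $a\ne b$ are distinct and non-zero modulo $\Delta$.

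Choose $h$ with only odd harmonics of $\Omega$, so that $h(t+\Delta)=-h(t)$, and such that for $1\le a,b\le J$

$$\begin{aligned}h(\theta_b-\theta_a)&=\gamma_b(y,k)-\gamma_b(y+v_a,k),\\ h(\theta_b-\theta_{J+1})&=\gamma_b(y,k+1)-\gamma_b(y,k),\\ h(\theta_b-\theta_{J+2})&=\gamma_b(y+y^1,k)-\gamma_b(y,k),\end{aligned}\tag{A.7}$$

while $h(\pm(\theta_a-\theta_0))=0$ for $1\le a\le J+2$. The right sides are rational constants, and each case $a=b$ reads $h(0)=1$. This interpolation problem has a real solution and a rational matrix, so $h$ can be taken with coefficients in $\mathbb Q(\mathrm i)$.

Let $\delta$ be given by Proposition 13. Choose an integer $R\ge2$ with $(1-\delta)^RB\le\eta/2$.

*The schedule.* The function

$$q(t)=\big(1-\cos2\Omega(t-\theta_0)\big)\prod_{a=1}^J\big(1-\cos\Omega(t-\theta_a)\big)$$

is rational and non-negative. Its zeros are double, and $q(0)>0$. We call its positive zeros $t_1<t_2<\cdots$ *slots*. Those in $\theta_0+\Delta\mathbb Z$ are *damping* slots, and those in $\theta_a+T\mathbb Z$, $1\le a\le J$, have *type* $a$.

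Divide time into blocks of length $MT$, where $M\ge3$ is an integer. Assign $R$ consecutive blocks to each instruction in turn. Cycle $k$ then occupies $[(k-1)T',kT')$, where $T'=JRMT$.

In a block assigned to instruction $a$, the last slot of type $a$ is *open*. All other slots of types $1,\dots,J$ are *closed*. Open slots are at least $(M-1)T$ apart.

*The free response.* Let $\xi^*(t)\in\mathbb C^6$ be the left-continuous $\Delta$-periodic function that solves $\dot\xi=D\xi$ between damping slots and jumps by $cN^*$ at each of them. It exists because $I-E$ is invertible. Put

$$F(t)=-\frac t{T'}h(t-\theta_{J+1})-n'h(t-\theta_{J+2})+F_0(t).$$

We require that at every slot, with error at most $\varepsilon_1$,

$$F+\mathbf 1^T\xi^*=\begin{cases}-N^*&\text{(damping)},\\ -\gamma_a(y^0+ny^1,k)&\text{(open, type }a\text{, cycle }k),\\ Q-\gamma_a(y^0+ny^1,k)&\text{(closed, type }a\text{, cycle }k).\end{cases}\tag{A.8}$$

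For $n'=n$, (A.7) shows that the values required of $F_0$ are $T'$-periodic and independent of $n$. We meet these finitely many requirements within $\varepsilon_1/2$ by a $T'$-periodic trigonometric polynomial. We take $\pi F_0$ rational, with all its frequencies exceeding those of $h$ by at least one. We then compute $n'$ close enough to $n$ for (A.8) to hold, with $\pi n'\in\mathbb Q$.

Let $\mathcal S$ consist of the exponents of $e^{-t}q$ and $e^{-\Lambda t}F_0$ with positive imaginary part. Proposition 13 now provides the network of Theorem 5.

The derivatives of $g-\delta e^{-\Lambda t}h$, including the function itself, are rational free responses. Their real span contains every real combination of the functions $e^{\sigma_j't}$. By density there is a free response

$$f_0=\sum_j\xi_j'e^{\sigma_j't}+f_{\rm f},\qquad |\xi'-\xi^*(0)|\le\varepsilon,\quad |f_{\rm f}(t)|\le\varepsilon e^{-400t},$$

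with $\pi f_0$ rational. Finally set

$$f(t)=\Gamma e^{-t}q(t)+e^{-\Lambda t}F(t)+f_0(t),\qquad \Gamma=\Gamma_0(1+n)^3,\quad\pi\Gamma_0\in\mathbb Q .$$

This is a free response by Proposition 13(c), and $f(0)>0$ for large $\Gamma_0$. Since $\pi/T'\in\mathbb Q$, the function $\pi f$ is rational. A corresponding initial state is therefore computable from $n$ and $r$.

*Reduction to a recursion.* Define windows and pulses by

$$w_i=(\Gamma e^{\rho t_i})^{-1/3},\qquad I_i=[t_i-w_i,t_i+w_i],\qquad N_i=\int_{I_i}e^{\Lambda t}\nu(t)\,dt .$$

For large $\Gamma_0$ the windows are disjoint and lie in $t>0$. Let $\xi^{(i)}\in\mathbb C^6$ have the components

$$e^{(\sigma_j'+\Lambda)t_i}\Big(\xi_j'+c_j'\int_0^{t_i-w_i}e^{-\sigma_j't}\nu(t)\,dt\Big),$$

and put

$$V_i=\mathbf 1^T\xi^{(i)}+F(t_i)+\delta\sum_{j<i}h(t_i-t_j)N_j .$$

**Lemma 15** *Let $K_0\ge1+\sup|\xi^*|$ and $\varepsilon_1\in(0,1)$. Let $\varepsilon$ be small enough in terms of $K_0$, $\varepsilon_1$ and the slots, and let $\Gamma_0$ be large enough, independently of $n$ and $i$. Suppose that up to the end of $I_{i-1}$ the reaction $\nu$ vanishes outside the windows, and that $N_j,|\xi^{(j)}|\le K_0$ for $j<i$. Then $\nu$ vanishes between $I_{i-1}$ and $I_i$, and*

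$$\big|\xi^{(i)}-e^{D(t_i-t_{i-1})}(\xi^{(i-1)}+cN_{i-1})\big|\le\varepsilon_1. \tag{A.9}$$

*If also $V_i\ge-K_0$, then*

$$N_i=(-V_i+e)_+\quad\text{for some }|e|\le\varepsilon_1. \tag{A.10}$$

*For $i=1$ we take $I_0=\{0\}$ and read (A.9) as $|\xi^{(1)}-\xi^*(t_1)|\le\varepsilon_1$.*

**PROOF.** Let $X(t)$ be $e^{\Lambda t}$ times the right side of (A.1), with $\nu$ set to zero after $I_{i-1}$. By (A.4),

$$X=\Gamma e^{\rho t}q+X_1+X_2+X_3. \tag{A.11}$$

Here $X_1$ collects the terms with $F$ and $h$, $X_2$ those with the exponents $\sigma_j'$, and $X_3$ those with $f_{\rm f}$ and $g_{\rm f}$. Summing a geometric series gives $|X_3|\le C\varepsilon K_0$, where $C$ depends only on the slots.

From the end of $I_{i-1}$ to the end of $I_i$, each of $X_1,X_2,X_3$ and its derivative is bounded by $L_i=C'(1+n+t_i)$. The constant $C'$ is independent of $n$, $i$ and $\Gamma_0$. As $\Gamma_0\to\infty$, both $w_iL_i$ and $\sum_jw_j$ tend to zero, uniformly in $n$ and $i$.

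Between the two windows, $\Gamma e^{\rho t}q$ is at least a fixed positive multiple of $1/w_i$. It therefore exceeds $3L_i$, and $X>0$ there. Until $z_\ell$ next vanishes we have $e^{\Lambda t}z_\ell=X$. So there is no reaction between the windows. The left side of (A.9) is then $O(K_0(\varepsilon+\max_jw_j))$, directly from the definitions.

On $I_i$, since $g(0)=1$,

$$e^{\Lambda t}z_\ell(t)=X(t)+\int_{t_i-w_i}^te^{\Lambda\tau}\nu(\tau)\,d\tau+O(w_iN_i).$$

As $q\ge0=q(t_i)$, the maximum of $-X$ on $I_i$ is $-X(t_i)+O(w_iL_i)$. Lemma 2 gives

$$N_i=\big(-X(t_i)+O(w_iL_i+w_iN_i)\big)_+ .$$

Also $|X(t_i)-V_i|\le C\varepsilon K_0+O(\sum_jw_j)$. If $V_i\ge-K_0$, these estimates first bound $N_i$ and then give (A.10). □

**Step 5.** At each slot define the *current vector*

$$y=y^0+ny^1+\delta\sum_jN_jv_{a_j},$$

where the sum runs over the earlier open slots and $a_j$ is the type of slot $j$. The *halting slot* is the first open slot of type $J$ at which $\gamma_J(y,k)\ge P/2$, if there is one.

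**Proposition 16** *There is a constant $C_1$, depending only on $\Lambda,\Omega,J,B$, with the following property. Put*

$$N^*=4C_1+6,\qquad Q=BP+C_1+2,\qquad K_0=\sup|\xi^*|+2N^*+Q .$$

*Take $M$ large, $\varepsilon_1$ small, and $\varepsilon\le\varepsilon_1/N^*$ and $\Gamma_0$ as required by Lemmas 11 and 15. Then up to and including the halting slot, $\nu$ vanishes outside the windows, $|\xi^{(i)}-\xi^*(t_i)|\le C_1$, and:*

- *(a) $N_i=0$ at closed slots;*
- *(b) $|N_i-N^*|\le N^*/2$ at damping slots;*
- *(c) $N_i=(\gamma_a(y,k)+e)_+$, with $|e|\le\eta/2$, at open slots of type $a$.*

*A halting slot exists if and only if $\mathcal M$ halts on $n$.*

**PROOF.** We use induction on $i$. Assume the assertions at all earlier slots, none of which is the halting slot.

*The program.* Consider the $R$ open slots of one instruction $a$, and let $\gamma$ be its gap before the first of them. By (c), the displacement $d$ of $y$ along $v_a$ starts at zero and obeys

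$$d\leftarrow d+\delta(\gamma-d+e)_+,\qquad |e|\le\eta/2 .$$

Hence $0\le d\le(\gamma+\eta/2)_+$ throughout. After $R$ steps, $d\ge\gamma-\eta/2-(1-\delta)^RB\ge\gamma-\eta$.

The completed instructions therefore form an $\eta$-execution. During an instruction, $y$ lies on a segment between two consecutive states of an $\eta$-execution. So Lemma 14(a) applies to the current vector, and all earlier pulses at open slots are at most $B+1$. In particular Lemma 15 applies at slot $i$.

The function $h$ vanishes on all time differences between damping slots and other slots. At a slot of type $a$, (A.7) and (A.8) thus give

$$\big|V_i+\gamma_a(y,k)-Q\,1_{\rm closed}-\mathbf 1^T(\xi^{(i)}-\xi^*(t_i))\big|\le\varepsilon_1. \tag{A.12}$$

No error accumulates here, because (A.7) is exact.

*The damping slots.* Number these by $m=1,2,\dots$. Let $\zeta_m$ and $\tilde N_m$ be the values of $\xi^{(i)}-\xi^*(t_i)$ and $N_i-N^*$ at the $m$th one. Put

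$$u_m=\delta\sum_{j<m}(-1)^{m-j}\tilde N_j .$$

Since $h(j\Delta)=(-1)^j$ and $\delta N^*\le\varepsilon_1$, at the $m$th damping slot we have

$$|V+N^*-\mathbf 1^T\zeta_m-u_m|\le2\varepsilon_1. \tag{A.13}$$

Earlier damping pulses are positive, so (A.10) gives $|\tilde N_m+\mathbf 1^T\zeta_m+u_m|\le3\varepsilon_1$ for them. Combining this with (A.9) and $u_{m+1}=-u_m-\delta\tilde N_m$, we obtain

$$(\zeta_{m+1},u_{m+1})=\Psi_\delta(\zeta_m,u_m)+(a_m,\delta b_m).$$

Here $|b_m|\le3\varepsilon_1$. Also $|a_m|\le C\varepsilon_1$, unless an open slot lies between the two damping slots, in which case $|a_m|\le C$. These exceptional indices are at least $M$ apart. Initially $u_1=0$ and $|\zeta_1|\le C\varepsilon_1$. The constant $C$ depends only on $\Lambda,\Omega,J,B$.

Now sum the bound of Lemma 11, using

$$\sum_{m\ge0}\delta(1-\delta)^m=1,\qquad \sum_{j\ge0}\delta(1-\delta)^{jM}\le\delta+\frac1M,$$

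and carry the result to slot $i$ by (A.9). This yields a constant $C_1$, with the stated dependence, such that $|u_m|\le C_1$ and $|\xi^{(i)}-\xi^*(t_i)|\le C_1$. If slot $i$ is open, at least $M$ damping slots separate it from any earlier open slot, and we get

$$|\xi^{(i)}-\xi^*(t_i)|\le C_1(\varepsilon_1+\vartheta^M+1/M).$$

*Closing the induction.* Choose $M$ and $\varepsilon_1$ so that the last bound, plus $2\varepsilon_1$, is at most $\eta/2$. By (A.12) and (A.13), $V_i\ge-K_0$, so (A.10) applies. Then (A.12) gives (a) and (c), and (A.13) gives (b). The final assertion follows from Lemma 14(b). □

**Step 6.** Suppose first that $\mathcal M$ does not halt on $n$. Then all $N_i$ and $\xi^{(i)}$ are bounded, so

$$z_\ell(t)=\Gamma e^{-t}q(t)+O\big((1+t)e^{-\Lambda t}\big)\to0 .$$

By Theorem 3 and Lemma 10, the solution converges to a saddle point. Every damping pulse is positive, so $z_\ell$ is inactive at arbitrarily large times. This proves (i).

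Suppose now that $\mathcal M$ halts. Let $t_*$ be the halting slot and $I_*$ its window. Its pulse is at least $P/2-1\ge P/4$. By (A.3) and Proposition 13, $g\ge1/40$ on $[0,\infty)$ when $\varepsilon$ is small enough in terms of $h$. For $t$ after $I_*$, this pulse therefore contributes at least

$$\frac P{200}e^{\Lambda(t-t_*)} \tag{A.14}$$

to $e^{\Lambda t}z_\ell(t)$.

Let $X$ be as in (A.11), formed from the reaction before $I_*$. We claim that

$$X(t)\ge-C_2e^{\Lambda(t-t_*)}\quad\text{after }I_*, \tag{A.15}$$

where $C_2$ is independent of $P$ and of the later parameters in (A.6).

We have $|X_3|\le1$. Since $\operatorname{Re}\sigma_j'\le0$, we also have $|X_2|\le(\sup|\xi^*|+C_1)e^{\Lambda(t-t_*)}$. As in the proof of Lemma 15, $\Gamma e^{\rho t}q+X_1$ is positive outside the windows, and is at least $X_1(t_i)-1$ on $I_i$. It remains to bound $X_1(t_i)$ from below at the later slots.

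- At damping slots, (A.8) and the bound on $u_m$ give a lower bound independent of $P$.
- Closed slots before the next open slot belong to the same cycle as $t_*$, because $R\ge2$. There $Q-\gamma_a(y,k)\ge0$, so (A.7) and (A.8) again give a lower bound independent of $P$.
- At all remaining slots, $t_i-t_*\ge(M-1)T$. The vector $y$ is frozen in $X_1$, and $k$ has increased by at most $1+(t_i-t_*)/T$. Hence $X_1(t_i)\ge-C_3(1+t_i-t_*)$, where $C_3$ depends on $P$ but not on $M$ or $n$. We take $M$ so large that $C_3(1+\tau)\le e^{\Lambda\tau}$ for $\tau\ge(M-1)T$.

This proves (A.15). We may assume $C_2\ge\sup|\xi^*|+C_1$, and we choose a rational $P\ge4$ with $P>250C_2$. By (A.14) and (A.15), $z_\ell$ has no first zero after $I_*$. The solution is therefore proper from then on.

Finally, $c_2=1/60$. For small $\varepsilon$ and large $\Gamma_0$, the coefficient of $e^{\sigma_2't}$ in $z_\ell$ after $I_*$ thus has modulus at least

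$$e^{-\Lambda t_*}\Big(\frac P{250}-C_2\Big)>0 .$$

The exponent $\sigma_2'$ is imaginary and non-zero, so $z_\ell$ does not converge. By Theorem 3 and Lemma 10, the limit is a non-constant periodic solution. This proves (ii), and with it Theorem 5. □

### A.2 Proof of Corollary 6

Theorems 1 and 5 give (ii) and the hardness in (i). We show that the oscillatory states are recursively enumerable.

Let $Z$ be the set of states visited by elements of $\mathcal X$. An initial state is oscillatory if and only if, for some integer $t\ge0$,

$$\operatorname{dist}(x(t),S)>2\operatorname{dist}(x(t),Z). \tag{A.16}$$

Indeed, for an oscillatory state the left side has a positive limit and the right side tends to zero. Conversely, suppose that $x(t)\to x^\infty\in S$, and let $x'\in Z$. The solution from $x'$ keeps a constant distance from $x^\infty$, so Theorem 3 gives $\|x'-x^\infty\|\le\|x'-x(t)\|$. Hence $\|x(t)-x^\infty\|\le2\|x(t)-x'\|$, and (A.16) fails.

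By the proof of Lemma 10, each coordinate of an element of $\mathcal X$ is a constant plus a sinusoid of frequency $\omega$, and $\omega^2\in\mathbb Q$. So $S$ and $Z$ are semialgebraic over $\mathbb Q$, and distances to them are computable.

The state $x(t)$ is computable as well. On $\mathcal B$, equation (1) is $\dot x\in-\mathcal Tx$, where $\mathcal Tx$ is $-\mathbf A(x-\bar x)$ plus the normal cone of the orthant at $x$. This operator is maximal monotone for the inner product of $\|\cdot\|$. The estimate of Crandall and Liggett [8] reads

$$\big\|x(t)-(I+t\mathcal T/m)^{-m}x(0)\big\|\le\frac{2t\,\|\mathbf A\tilde x(0)\|}{\sqrt m},$$

and each resolvent is found by solving a rational linear complementarity problem. Thus (A.16) can be verified in finite time whenever it holds. This proves (i).

Suppose a lower bound $b$ as in (iii) existed. A state would then be non-oscillatory exactly when $\operatorname{dist}(x(t),S)<b(x(0))$ for some integer $t$, since this distance is non-increasing. The non-oscillatory states would be recursively enumerable too, contradicting (i). □
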